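\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HY}{\mathcal{H}_{\mathcal{Y}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\DTr}{\mathcal{D}_{\mathrm{Tr}}}
\newcommand{\mudr}{\hat{\mu}^{\mathrm{DR}}_{Y(t)}}
\newcommand{\OP}{\mathcal{O}_P}

\title{A Short Proof of the Doubly Robust Rate\\ for Counterfactual Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel tests for distributional treatment effects depend on estimating the mean embedding of a potential outcome. Fawkes, Hu, Evans and Sejdinovic showed that a doubly robust estimator of this embedding has error $\OP(\max\{n^{-1/2},\gamma_{r,n}\gamma_{e,n}\})$, where $\gamma_{r,n}$ and $\gamma_{e,n}$ are the rates of its two working models. We prove this theorem from two one-line estimates on a single summand of the estimator. The argument needs no oracle estimator, no empirical process term and no evaluation of the summand's variance. It gives an explicit finite sample bound, applies to unbounded kernels with a finite second moment, and allows either working model to be inconsistent.
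\end{abstract}

\section{Introduction}

This note concerns the main theorem of \citet[Theorem 1]{fawkes}, which gives the convergence rate of the doubly robust estimator of a counterfactual mean embedding. Rates of this kind are usually proved by comparing the estimator with an oracle, which knows either the missing outcomes or the true working models. One then has to control the oracle, as well as the mean and the fluctuations of the difference.

For the rate alone, this comparison can be dropped. Each summand of the estimator is an affine combination, with bounded weights, of an embedded outcome and its prediction. The triangle inequality therefore bounds its second moment, and that is enough to give fluctuations of order $n^{-1/2}$. Cancellation is needed only in its mean. We use this to obtain three things.
\begin{enumerate}
\item A proof of the theorem, given in full in Appendix \ref{ap:main}, which uses only elementary properties of expectations.
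\item A somewhat stronger statement. The bound is non-asymptotic, the kernel may be unbounded, and only one working model has to converge for the estimator to be consistent.
\item The companion rate for the effect of treatment on the treated \citep[Theorem 2]{fawkes}, deduced from the statement of the first theorem without reopening its proof.
\end{enumerate}

\subsection{Related work}

Counterfactual mean embeddings are due to \citet{muandet}, and the estimator studied here is the kernel form of the augmented inverse probability weighted estimator of \citet{robins}. In the original proof of its rate, \citet{fawkes} subtract the empirical embedding of all the potential outcomes, observed or not, and expand the squared norm of the difference as a double sum. They bound the diagonal and off-diagonal parts separately, the latter by conditioning on an independent pair of covariates and applying Cauchy--Schwarz twice. Other Hilbert space analyses use the semiparametric decomposition into an oracle average, an empirical process term and a remainder \citep{martinez,luedtke,jain}. This requires a separate lemma for the empirical process term, together with control of the estimated influence function. In return it yields limit distributions, which we do not obtain. \citet{zenati} use one-step estimation to reach a rate of the same form for policy embeddings.

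The closest argument to ours is for scalar outcomes. \citet[Theorems 1 and 2]{dudik11} hold the working models fixed and compute the bias and variance of one summand exactly. Both that strategy and the product formula for the bias are taken from this literature, and we claim neither as new. Our simplification of their argument is to replace its longer half, the variance computation, by one triangle inequality, which is equally valid in a Hilbert space. Scalar finite sample bounds under boundedness assumptions appear in \citet{dudik14}, and \citet[Section 1.2]{bonvini} record the scalar rate for bounded outcomes and models. The bound on the bias is stated for Banach-valued outcomes by \citet[Proposition 4.3]{souto}.

\section{Background and Notation}

\subsection{Causal Set Up}

We observe $n$ independent copies of $(X,T,Y)$, consisting of covariates, a binary treatment and an outcome. Fix a treatment level $t$, and put
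\[
I=\mathbf{1}\{T=t\},\qquad e=e(X,t)=P(T=t\mid X).
\]
We work in the causal model of \citet{fawkes}: the potential outcome $Y(t)$ equals $Y$ when $T=t$, it is independent of $T$ given $X$, and $e>0$ almost surely.

\subsection{Kernel Background}

Let $\ell$ be a kernel on the outcome space, with reproducing kernel Hilbert space $\HY$ and norm $\norm{\cdot}$. Random elements of $\HY$ are taken to be strongly measurable, and their expectations are Bochner integrals. For a real or $\HY$-valued random variable $U$ we write $\norm{U}_2=(\EE\norm{U}^2)^{1/2}$.

Suppose that $\norm{U}_2<\infty$, and let $\bar U$ be the average of $m$ independent copies $U_i$ of $U$. By Fubini's theorem, the variables $U_i-\EE U$ are orthogonal in mean square to each other and to constants. So for every $h\in\HY$, Pythagoras' theorem gives
\begin{equation}\label{eq:avg}
\EE\norm{\bar U-h}^2=\norm{\EE U-h}^2+\frac{\norm{U-\EE U}_2^2}{m}
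\le \norm{\EE U-h}^2+\frac{\norm{U}_2^2}{m}.
\end{equation}

\subsection{Counterfactual Mean Embeddings}

The embedded potential outcome, the target of estimation and the conditional mean embedding are
\[
V=\ell(Y(t),\cdot),\qquad \mu_{Y(t)}=\EE V,\qquad r=\mu_{Y\mid X,T=t}=\EE[\ell(Y,\cdot)\mid X,T=t].
\]
We assume throughout that
\[
\kappa^2:=\norm{V}_2^2=\EE\,\ell(Y(t),Y(t))<\infty.
\]
This is weaker than the boundedness of $\ell$ used in the proof of \citet{fawkes}. Appendix \ref{ap:moment} shows that it cannot simply be omitted.

Since $IV=I\ell(Y,\cdot)$, the definition of $r$ gives $\EE[IV\mid X]=er$. By conditional independence the same quantity equals $e\,\EE[V\mid X]$. As $e>0$, we have $r=\EE[V\mid X]$. Together with the tower property and Jensen's inequality, this gives the standard identification facts
\begin{equation}\label{eq:id}
\EE[I\mid X]=e,\qquad \EE[IV\mid X]=er,\qquad \EE r=\mu_{Y(t)},\qquad \norm{r}_2\le\kappa.
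\end{equation}

\section{Doubly Robust Counterfactual Mean Embeddings}

Split the sample into a training set $\DTr$ and a test set of size $m\ge cn$, where $c>0$ is fixed. Let
\[
\hat e=\hat e_n(X,t),\qquad \hat r=\hat\mu^{(n)}_{Y\mid X,T=t}
\]
be any models for $e$ and $r$ fitted on the training set, jointly measurable in $(\DTr,X)$. Their errors are
\[
a_n=\norm{\hat e-e}_2,\qquad b_n=\norm{\hat r-r}_2 .
\]
These norms integrate over a new observation with $\DTr$ held fixed, so $a_n$ and $b_n$ are random.\footnote{Rate assumptions on norms that also integrate over $\DTr$ imply the ones used below, by Markov's inequality.}

\subsection{The estimator for the distributional average treatment effect (DATE)}

The estimator $\mudr$ of \citet{fawkes} is the test set average of
\begin{equation}\label{eq:Z}
Z=\frac{I\,(\ell(Y,\cdot)-\hat r)}{\hat e}+\hat r
\;=\;WV+(1-W)\,\hat r,\qquad\text{where } W=\frac{I}{\hat e}.
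\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\delta\le\hat e\le1$ for a constant $\delta>0$. Then
\begin{equation}\label{eq:bound}
\EE\left[\norm{\mudr-\mu_{Y(t)}}^2\,\middle|\,\DTr\right]\le B_n^2:=\frac{1}{\delta^2}\left(a_n^2b_n^2+\frac{(2\kappa+b_n)^2}{m}\right),
\end{equation}
where $B_n=\infty$ if $b_n=\infty$. If moreover $a_n=\OP(\gamma_{e,n})$ and $b_n=\OP(\gamma_{r,n})$ with $\gamma_{r,n}=O(1)$, then
\[
\norm{\mudr-\mu_{Y(t)}}=\OP\big(\max\{n^{-1/2},\gamma_{r,n}\gamma_{e,n}\}\big).
\]
\end{theorem}

This contains Theorem 1 of \citet{fawkes}, which has the same conclusion but also assumes that $e$ is bounded away from zero and that both rates are $o(1)$. Without the latter assumption, the theorem covers double robustness in its usual sense. The estimator is consistent if $b_n=o_P(1)$, however poor the propensity model is, because $a_n\le1$. It is also consistent if $a_n=o_P(1)$ and $b_n$ is merely $\OP(1)$.

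If the hypotheses hold at both treatment levels, the reverse triangle inequality shows that the DATE statistic $\lVert\hat\mu^{\mathrm{DR}}_{Y(1)}-\hat\mu^{\mathrm{DR}}_{Y(0)}\rVert$ estimates $\lVert\mu_{Y(1)}-\mu_{Y(0)}\rVert$ at the slower of the two rates.

\subsection{The estimator for the distributional effect of treatment on the treated (DETT)}

Let $t'=1-t$, suppose that $p=P(T=t')>0$, and let $m'$ be the number of test points with $T=t'$. The target is now $\nu=\mu_{Y(t)\mid T=t'}=\EE[V\mid T=t']$. With a subscript $i$ denoting evaluation at the $i$th test point, \citet{fawkes} estimate it by
\begin{equation}\label{eq:dett}
\hat\nu=\frac1{m'}\sum_{i=1}^m\left\{I_i\,\frac{1-\hat e_i}{\hat e_i}\,\big(\ell(Y_i,\cdot)-\hat r_i\big)+(1-I_i)\,\hat r_i\right\}.
\end{equation}
We set $\hat\nu=0$ if $m'=0$.

\begin{theorem}\label{thm:dett}
Under all the hypotheses of Theorem \ref{thm:main},
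\[
\norm{\hat\nu-\nu}=\OP\big(\max\{n^{-1/2},\gamma_{r,n}\gamma_{e,n}\}\big).
\]
\end{theorem}

\section{Conclusion}

The doubly robust rate for counterfactual mean embeddings rests on two properties of the summand $WV+(1-W)\hat r$: its weights are bounded, and its conditional bias is a product of two errors. The cost of so direct an argument is that the coefficient of $1/m$ in \eqref{eq:bound} is not the efficient variance. An oracle comparison remains useful for identifying that variance and the limit law, but the rate does not require one.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

Condition on $\DTr$. We may assume $b_n<\infty$. Then $\hat e$ and $\hat r$ are functions of $X$, and $\mudr$ is an average of $m$ independent copies of $Z=WV+(1-W)\hat r$.

Since $0\le W\le1/\delta$ and $\delta\le1$, both weights have absolute value at most $1/\delta$. Hence
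\[
\norm{Z}_2\le\frac{\norm{V}_2+\norm{\hat r}_2}{\delta}\le\frac{2\kappa+b_n}{\delta}.
\]
By \eqref{eq:id}, $\EE[Z\mid X]=(e/\hat e)\,r+(1-e/\hat e)\,\hat r$ and $\mu_{Y(t)}=\EE r$. Hence, by Cauchy--Schwarz,
\[
\norm{\EE Z-\mu_{Y(t)}}=\norm{\EE\left[\frac{\hat e-e}{\hat e}\,(\hat r-r)\right]}\le\frac{a_nb_n}{\delta}.
\]
Substituting these two estimates into \eqref{eq:avg} proves \eqref{eq:bound}.

Markov's inequality, applied given $\DTr$ and then averaged over $\DTr$, now gives
$P\big(\lVert\mudr-\mu_{Y(t)}\rVert>\lambda B_n\big)\le\lambda^{-2}$ for all $\lambda>0$. Under the rate hypotheses $b_n=\OP(1)$, and $m\ge cn$, so $B_n=\OP(\gamma_{r,n}\gamma_{e,n}+n^{-1/2})$. The rate follows. \qed

\subsection{Proof of Theorem \ref{thm:dett}}

The summand in \eqref{eq:dett} is $(W-I)(V-\hat r)+(1-I)\hat r=Z-IV$. Put $U=IV+(1-I)\nu$, and let $\bar U$ be its test set average. When $m'>0$,
\[
\frac{m'}{m}(\hat\nu-\nu)=\mudr-\bar U=\big(\mudr-\mu_{Y(t)}\big)-\big(\bar U-\mu_{Y(t)}\big).
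\]
Theorem \ref{thm:main} bounds the first term. For the second, $p\nu=\EE[(1-I)V]$ gives $\EE U=\mu_{Y(t)}$, and $\norm{U}_2\le\kappa+\norm{\nu}<\infty$. That term is therefore $\OP(n^{-1/2})$ by \eqref{eq:avg} and Markov's inequality. Finally, $m'/m\to p>0$ in probability, so dividing by $m'/m$ preserves the rate. \qed

\section{The Moment Condition}\label{ap:moment}

The embedding $\mu_{Y(t)}$ exists as soon as $\EE\norm{V}<\infty$, but this alone does not imply the rate. Take the kernel $\ell(y,y')=yy'$ on $\mathbb{R}$, so that $\HY$ can be identified with $\mathbb{R}$. Let $X$ be constant and $T\sim\mathrm{Ber}(1/2)$. Let $Y(0)=Y(1)=Y$ be independent of $T$, with the symmetric stable law whose characteristic function is $\exp(-|s|^{3/2})$. Then $\EE|Y|<\infty$ and $r=\mu_{Y(t)}=0$.

Use the exact models $\hat e=1/2$ and $\hat r=0$, for which we may take $\gamma_{e,n}=\gamma_{r,n}=n^{-1/2}$. Given $N=\sum_{i=1}^m I_i$, the estimator $\mudr=(2/m)\sum_{i=1}^m I_iY_i$ has the law of $Y$ scaled by $2N^{2/3}/m$. Since $N/m\to1/2$ in probability, $m^{1/3}\mudr$ converges in distribution to $2^{1/3}Y$. The error is thus of exact order $n^{-1/3}$, and is not $\OP(n^{-1/2})$.

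\end{document}
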